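\documentclass[a4paper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}

\title{Parameterized Compilation Lower Bounds that Survive Changes of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mengel's DNNF lower bounds for CNF formulas of bounded neighborhood diversity use linear codes, which become trivial after a change of basis. We show that, in the worst case, changing the variables does not help. For all $k\ge 21$ and all $n$ that are at least a fixed polynomial in $k$, a probabilistic construction yields CNF formulas of size at most $n$ and incidence neighborhood diversity at most $k$ with $M=n^{\Omega(k)}$ models such that
\begin{itemize}
\item DNNFs extended by sums of sets and by invertible affine maps at arbitrary gates need size $M/(k\log n)^{O(k)}$, and
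\item context-free grammars whose words are in bijection with the models need size $M/L^{O(k)}$. Here $L\ge k\log n$ bounds the length of the words, and the bijection is taken from any family of at most $2^L$ functions fixed before the formula is chosen.
\end{itemize}
So as long as $L$ is at most a small power of $n$, neither representation is much better than a list of all models. We prove analogous bounds for formulas whose incidence graph arises by adding twins to any prescribed bipartite graph of bounded degree and treewidth $k$. As a consequence, we get unconditional lower bounds for search-based model counters that branch on parities, perform Gaussian elimination and cache components up to symmetry.
\end{abstract}

\section{Introduction}

A knowledge compiler translates a CNF formula once into a representation on which later queries are cheap. Most representations in use are special circuits in decomposable negation normal form (DNNF)~\cite{Darwiche01}, so a lower bound for DNNF limits many compilers and model counters at the same time. The size of a DNNF depends on the incidence graph of the formula. For formulas of size $n$, treewidth $k$ guarantees size $2^{O(k)}n$, whereas cliquewidth $k$ only guarantees $n^{O(k)}$~\cite{BCMS15}. Mengel~\cite{Mengel16} showed that an exponent growing with $k$ is unavoidable already for parameters that merely ignore twins, i.e., vertices with equal neighborhoods. He proved lower bounds of $n^{\Omega(k)}$ for modular treewidth and $n^{\Omega(\sqrt k)}$ for neighborhood diversity.

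Mengel also pointed out that his hard formulas are systems of linear equations. Their models can be counted by linear algebra, and they have small affine decision trees~\cite{KLMT13}. In other words, these formulas are hard only in the coordinates in which they are written. This suggests the question of the present paper: \emph{do formulas of bounded neighborhood diversity become compilable in fixed-parameter size if the compiler may choose its own coordinates?}

We give a negative answer in two settings. In the first, the compiler may apply a new invertible affine map at every gate of its circuit. The resulting \emph{affine circuits} simulate DNNFs and affine decision trees, and they can reuse a subcircuit for all affinely equivalent subproblems. In the second setting we give up linearity. The compiler may generate any set of words by a context-free grammar, provided that a \emph{decoder} maps these words bijectively to the models. Decoders need not even be efficiently computable. We only require that the words, and the name of the decoder in a family fixed in advance, have at most $n^{\gamma}$ bits for a small constant $\gamma>0$.

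In both settings we find formulas of neighborhood diversity at most $k$ with $n^{\Omega(k)}$ models that can hardly be compressed at all. The formulas are close to Mengel's. We start from a linear code whose symbols are blocks of twin variables, and then forbid a random set of values in each block. We will see that this argument can do without neither the bijectivity of the decoder nor some polynomial bound on the length of its name.

\paragraph{Related work.}
Mengel's proofs use the connection between DNNFs and rectangle covers~\cite{BCMS16}. With rectangles, random relations and highly connected sets, Berkholz and Vinall-Smeeth~\cite{BV25} obtained an exponent linear in the treewidth for factorized representations of joins of bounded arity, the analogue of DNNF over large domains. Their result is the closest predecessor of our Theorem~\ref{thm:graph}, but their circuits cannot change variables.

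Changes of variables occur in several existing formalisms. Affine decision trees branch on parities~\cite{KLMT13}, while symmetry-driven decision diagrams~\cite{BKLM14} and symmetric component caching~\cite{BDSRM21} identify subproblems up to renaming. Gryaznov, Pudl\'ak and Talebanfard~\cite{GPT22} introduced read-once linear branching programs. Their lower bounds, and the improvements in~\cite{CL23,LZ24}, are for explicit functions and the strongly read-once variant, and they are not parameterized.

We borrow several ideas. Codewords with symbols in random lists were used for a different purpose by Yamakawa and Zhandry~\cite{YZ22}. Defeating a bounded family of maps by high moments and a union bound is familiar from non-malleable and tamper-detecting codes~\cite{FMVW14,JW15}. The difference here is that a formula of size $n$ has far more models than random bits, so its models are strongly dependent. Finally, Lemma~\ref{lem:grammar} adapts the argument of Gashkov and Sergeev for thin sets~\cite{GS12}.

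\section{Preliminaries}

We write $[m]:=\{1,\ldots,m\}$, and logarithms are binary. The open and closed neighborhoods of a vertex $u$ are $\Gamma(u)$ and $\Gamma[u]$, and $\Gamma(U):=\bigcup_{u\in U}\Gamma(u)$. All constants hidden in $O$ and $\Omega$ are absolute.

The \emph{size} of a CNF formula is its number of literal occurrences. Its \emph{incidence graph} joins each clause to the variables in it. Vertices $u,u'$ are \emph{twins} if $\Gamma(u)\setminus\{u'\}=\Gamma(u')\setminus\{u\}$. The \emph{neighborhood diversity} of a formula is the number of twin classes of its incidence graph. Keeping one vertex per class gives the graph whose treewidth is the \emph{modular treewidth}, so lower bounds for neighborhood diversity also hold for modular treewidth. A \emph{blow-up} of a graph replaces every vertex by a nonempty independent set and every edge by a complete bipartite graph.

We identify assignments to $v$ variables with vectors in $\F_2^v$. The \emph{full encoding} of a constraint on $r$ variables has one clause of length $r$ for each violating assignment. Its size is at most $r2^r$, and all its clauses are twins.

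All circuits below are acyclic and have one output gate, which can be reached from every gate. Their \emph{size} is the number of gates.

In an \emph{affine circuit}, every gate $q$ computes a nonempty set $A_q\subseteq\F_2^v$. A source computes a singleton. Any other gate has inputs $g,g'$, or a single input $g$, and computes one of
\[
A_g\cup A_{g'},\qquad A_g+A_{g'}:=\{x+x'\mid x\in A_g,\ x'\in A_{g'}\},\qquad \tau(A_g),
\]
where $\tau$ is an invertible affine map of $\F_2^v$ chosen freely for this gate. Unions need not be disjoint and sums need not be direct.

A satisfiable DNNF with $s$ edges yields an affine circuit of size $O(sv)$ for its models. To see this, remove unsatisfiable gates, make the DNNF smooth and of fan-in two, and pad partial assignments with zeros. Then disjunctions are unions and decomposable conjunctions are sums. An affine subspace is the sum of a point and at most $v$ sets $\{0,b\}$, so it needs only $O(v)$ gates. This covers the formulas of~\cite{Mengel16} and, by a union over the accepting leaves, affine decision trees.

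A \emph{grammar} is a circuit whose gates compute nonempty sets of binary words. A source computes a single word, and any other gate computes the union or the concatenation of its two inputs. This is a context-free grammar without recursion, and it may be ambiguous. A \emph{decoder of length $L$} is any function $\varphi\colon\{0,1\}^{\le L}\to\{0,1\}^*$. A grammar \emph{represents} $S\subseteq\F_2^v$ \emph{through} $\varphi$ if its output words have length at most $L$ and $\varphi$ maps them bijectively onto $S$.

\section{The Main Results and the Tools for Their Proof}

Our first theorem concerns affine changes of variables.

\begin{theorem}\label{thm:affine}
There are constants $\alpha,\beta>0$ with the following property. For all $k\ge21$ and $n\ge k^\beta$ there is a CNF formula $F$ of size at most $n$ and neighborhood diversity at most $k$, with at most $k\log n$ variables and $M\ge n^{\alpha k}$ models, such that every affine circuit computing the models of $F$ has size at least $M/(k\log n)^{O(k)}$.
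\end{theorem}

The second theorem allows arbitrary decoders from a family of bounded size.

\begin{theorem}\label{thm:decoder}
Let $k$ and $n$ be as in Theorem~\ref{thm:affine}, let $L\ge k\log n$ be an integer, and let $\Phi$ be a set of at most $2^L$ decoders of length $L$. Then $F$ can be chosen such that, in addition, every grammar representing its models through some $\varphi\in\Phi$ has size at least $M/L^{O(k)}$.
\end{theorem}

For every $\varepsilon>0$ there is thus a $\gamma>0$ such that both bounds are at least $M^{1-\varepsilon}$ whenever $k\log n\le L\le n^\gamma$. For comparison, listing the models takes $2M-1$ gates.

The third theorem shows that the way in which the twin classes are connected can be prescribed.

\begin{theorem}\label{thm:graph}
Let $G$ be a bipartite graph with $m$ vertices, none of them isolated, maximum degree $d$ and treewidth $k\ge1$. Let $n$ be big enough in terms of $G$, let $L\ge m\log n$ be an integer, and let $\Phi$ be a set of at most $2^L$ decoders of length $L$. Then there is a CNF formula of size at most $n$ with $M\ge n^{\Omega(k/d^2)}$ models whose incidence graph is a blow-up of $G$, such that
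\begin{itemize}
\item every affine circuit computing its models has size at least $M/(m\log n)^{O(k)}$, and
\item every grammar representing its models through some $\varphi\in\Phi$ has size at least $M/L^{O(k)}$.
\end{itemize}
\end{theorem}

For bounded $d$ the exponent is optimal up to a constant factor. Indeed, blow-ups of $G$ have mim-width $O(k)$, so the corresponding formulas have DNNFs of size $n^{O(k)}$~\cite{STV15,BCMS15}.

To prove such bounds, it is not enough to exclude rectangles in every basis. Consider the graph of a quadratic map $Q\colon\F_2^r\to\F_2^r$. For the unit vectors $e_i$, the maps
\[
\tau_i(x,y):=(x+e_i,\ y+Q(x+e_i)+Q(x))
\]
are invertible and affine. Starting from $\{(0,Q(0))\}$ and replacing $A$ by $A\cup\tau_i(A)$ for $i=1,\ldots,r$, we compute the graph with $2r+1$ gates. But for $Q(x)=x^3$ on $\F_{2^r}$, it is well known that no four distinct points of the graph have sum zero. So in no basis does it contain a rectangle with two elements on each side.

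We therefore use different arguments, given in Section~\ref{sct:thin}. They apply to any code of large distance. To describe such codes by formulas in Section~\ref{sct:cnf}, we need two standard facts.

\begin{fact}[expanders, see e.g.~\cite{HLW06}]\label{fact:expander}
There is a constant $\Delta$ such that for every $h\ge1$ there is a $\Delta$-regular multigraph on $[h]$, possibly with loops, whose normalized adjacency matrix has norm at most $1/4$ on the vectors orthogonal to the all-ones vector.
\end{fact}

\begin{fact}[Reed~\cite{Reed97}, see also~\cite{HW17}]\label{fact:linked}
Every graph of treewidth $k$ has a set $W$ of $k+1$ vertices such that for all $I,J\subseteq W$ with $|I|=|J|$, not necessarily disjoint, there are $|I|$ vertex-disjoint paths from $I$ to $J$.
\end{fact}

\section{Thinning Out a Code}\label{sct:thin}

Let $a\ge1$ and $c\ge3$ be integers, and put $N:=2^c$. An \emph{$(a,c)$-code} is a nonempty set $C\subseteq\F_2^v$, together with $2a$ disjoint \emph{blocks} of $c$ coordinates each, such that distinct elements of $C$ agree on fewer than $a$ blocks. The blocks need not cover all coordinates. Note that $v\ge2ac\ge6$.

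A \emph{symbol} is a pair $(i,y)\in[2a]\times\F_2^c$. The symbols of $x\in C$ form the set $\sigma(x):=\{(i,x_i)\mid i\in[2a]\}$, where $x_i$ is the restriction of $x$ to block $i$. Thus a codeword is determined by any $a$ of its symbols. For a set $T$ of symbols, let
\[
C[T]:=\{x\in C\mid\sigma(x)\subseteq T\}.
\]

Throughout this section we fix an $(a,c)$-code $C$, an integer $L\ge v$ and a set $\Phi$ of at most $2^L$ decoders of length $L$. We put every symbol into $T$ independently with probability $p:=N^{-1/3}\le1/2$, and we set $S:=C[T]$.

\subsection{Defeating affine circuits}

We first show that $S$ has almost no affine symmetries, not even partial ones. Let $\rho:=2(4v)^{4a}$. Call $S$ \emph{rigid} if for every invertible affine map $\tau$ there are at most $\rho$ points $x\in S$ with $\tau(x)\in S\setminus\{x\}$.

\begin{lemma}\label{lem:rigid}
$S$ is rigid with probability at least $1-2^{-v-3}$.
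\end{lemma}
\begin{proof}
Fix $\tau$ and let $D:=\{x\in C\mid\tau(x)\in C\setminus\{x\}\}$. For $x\in D$ put $P(x):=\sigma(x)\cup\sigma(\tau(x))$. The two codewords share fewer than $a$ symbols, so $|P(x)|>3a$. We have to bound the number $Z$ of $x\in D$ with $P(x)\subseteq T$, and we do so by its $t$-th moment for $t:=2v^2$.

Let $U$ be any set of symbols with at most $2t$ symbols in each block. We claim that
\begin{equation}\label{eq:moment}
\sum_{x\in D}p^{|P(x)\setminus U|}\le(8t)^{2a}=\rho/2.
\end{equation}
Group the $x\in D$ by the pair $(J,J')$, where $J$ is the set of blocks in which the symbol of $x$ lies in $U$, and $J'$ is the corresponding set for $\tau(x)$. There are at most $4^{2a}$ groups. Fix one and let $j:=\max(|J|,|J'|)$.

At most $(2t)^jN^{\max(a-j,0)}$ codewords have their symbols in $U$ on $j$ prescribed blocks, since $a$ symbols determine a codeword. We apply this to $x$ if $j=|J|$ and to $\tau(x)$ otherwise. As $\tau$ is injective, the group has at most this many members in both cases. If $j>a$, it therefore contributes at most $(2t)^{2a}$ to the sum. If $j\le a$, we use $|P(x)\setminus U|\ge3a-2j$ and see that it contributes at most
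\[
(2t)^jN^{a-j}p^{3a-2j}=(2t)^jN^{-j/3}\le(2t)^{2a}.
\]
This proves~\eqref{eq:moment}. Now
\[
\mathbb E[Z^t]=\sum_{x^1,\ldots,x^t\in D}\ \prod_{i=1}^t p^{|P(x^i)\setminus(P(x^1)\cup\cdots\cup P(x^{i-1}))|}.
\]
Each of the unions has at most $2t$ symbols per block. Summing over $x^t$, then over $x^{t-1}$, and so on, we get $\mathbb E[Z^t]\le(\rho/2)^t$ from~\eqref{eq:moment}. By Markov's inequality, $\Pr[Z>\rho]\le2^{-t}$. There are at most $2^{v^2+v}$ affine maps, and $v^2+v-t\le-v-3$.
\end{proof}

Rigidity implies that each gate of an affine circuit can contribute only a few models.

\begin{lemma}\label{lem:circuit}
If $S$ is rigid, then every affine circuit computing $S$ has size at least $|S|/\rho^2$.
\end{lemma}
\begin{proof}
Going down from the output, we choose for each gate $g$ an invertible affine map $\pi_g$ such that $B_g:=\pi_g(A_g)$ is contained in $S$. For the output we take the identity. For any other gate $g$, pick a gate $q$ that has $g$ as an input. There is an invertible affine $\tau$ with $\tau(A_g)\subseteq A_q$: the identity if $q$ is a union, a translation if $q$ is a sum, and the map of $q$ otherwise. Set $\pi_g:=\pi_q\circ\tau$.

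Call a point of $B_q$ \emph{new at $q$} if it lies in $B_g$ for no input $g$ of $q$. Every point of $S$ is new at some gate, so it suffices to show that at most $\rho^2$ points are new at each gate $q$. This is clear for sources.

Suppose that $q$ is a union, a map, or a sum in which one input is a singleton. Then $A_q$ is the union of at most two sets $\tau(A_g)$, with $g$ an input of $q$ and $\tau$ invertible and affine. The map $\pi_q\circ\tau\circ\pi_g^{-1}$ sends $B_g\subseteq S$ onto $\pi_q(\tau(A_g))\subseteq S$. By rigidity it fixes all but at most $\rho$ points of $B_g$, so at most $\rho$ points of $\pi_q(\tau(A_g))$ lie outside $B_g$. Hence at most $2\rho\le\rho^2$ points are new at $q$.

It remains to consider $A_q=A_g+A_{g'}$ where both summands have at least two elements. Take distinct $b,b'\in A_{g'}$. The invertible affine map $x\mapsto\pi_q(\pi_q^{-1}(x)+b+b')$ has no fixed point, and it sends $\pi_q(A_g+b)\subseteq S$ onto $\pi_q(A_g+b')\subseteq S$. Thus $|A_g|\le\rho$. By symmetry $|A_{g'}|\le\rho$, and so $|B_q|\le\rho^2$.
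\end{proof}

\subsection{Defeating grammars with decoders}

A word can carry more information than the model it stands for, so grammars need another argument. A \emph{table} consists of a decoder $\varphi\in\Phi$, a sequence of pairs of words $(u,w)$, called rows, and a sequence of words $z$, called columns. We require that for every row and every column the word $uzw$ has length at most $L$ and that the \emph{entry} $\varphi(uzw)$ lies in $C$. Rows and columns may repeat. Put
\[
K:=32L,\qquad\theta:=4(8K^2)^a.
\]
Call $S$ \emph{thin} if there is no $\theta\times\theta$ table whose entries are pairwise distinct elements of $S$.

The idea is that a $K\times K$ table is described by $O(KL)$ bits, too few for it to contain $\Omega(K^2)$ different symbols that all happen to be in $T$. However, many distinct codewords may be composed of few symbols. We use the distance of the code to find a subtable in which this does not happen.

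\begin{lemma}\label{lem:thin}
$S$ is thin with probability at least $1-2^{-v-3}$.
\end{lemma}
\begin{proof}
Call a $K\times K$ table \emph{rich} if its entries together have at least $K^2/4$ different symbols. There are at most $2^L\cdot2^{3K(L+1)}\le2^{L+6KL}$ tables of this format. The entries of a fixed rich table all lie in $S$ with probability at most $2^{-K^2/4}=2^{-8KL}$. So the probability that this happens for some rich table is at most $2^{L-2KL}\le2^{-v-3}$. It is therefore enough to show that from every $\theta\times\theta$ table with pairwise distinct entries we can select $K$ rows and $K$ columns, with repetitions allowed, that form a rich table.

Say that a symbol is \emph{frequent} in a row or column if it occurs in more than $\theta/(2K^2)$ of its entries. In a fixed row, each block has fewer than $2K^2$ frequent symbols. The entries are distinct and each is determined by any $a$ of its symbols. Hence at most
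\[
\binom{2a}{a}(2K^2)^a\le\theta/4
\]
entries of the row have $a$ or more symbols that are frequent in this row. The same holds for columns. Consequently, at least half of all entries have fewer than $a$ symbols frequent in their row and fewer than $a$ symbols frequent in their column. Such an entry has $2a$ symbols, so one of them is frequent in neither. We \emph{mark} the entry with one such symbol. By construction, any given mark appears on at most a $1/(2K^2)$ fraction of any row and of any column.

Now draw $K$ rows and $K$ columns uniformly and independently. In expectation, at least $K^2/2$ of the $K^2$ cells are marked. Consider two different cells $(i,j),(i',j')\in[K]^2$. If $j\ne j'$, fix all draws except that of column $j'$. This determines the mark of $(i,j)$, if there is one, and the cell $(i',j')$ gets the same mark with probability at most $1/(2K^2)$. If $j=j'$, the same argument applies to row $i'$.

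The number of different marks is at least the number of marked cells minus the number of pairs of cells with equal marks. So its expectation is at least
\[
\frac{K^2}{2}-\binom{K^2}{2}\frac1{2K^2}\ge\frac{K^2}{4},
\]
and some draw gives a rich table.
\end{proof}

\begin{lemma}\label{lem:grammar}
If $S$ is thin, then every grammar representing $S$ through some $\varphi\in\Phi$ has size at least $|S|/((L+1)^2\theta^3)$.
\end{lemma}
\begin{proof}
Call a gate \emph{large} if it computes at least $\theta$ words. We may assume that the output is large. A \emph{context} of a gate $g$ is a pair $(u,w)$ such that $uzw$ is an output word for every word $z$ computed by $g$.

A large gate has fewer than $(L+1)^2\theta$ contexts. Otherwise, $\theta$ of them would have the same pair of lengths $(|u|,|w|)$. Together with $\theta$ words of the gate they would give $\theta^2$ different output words. Since $\varphi$ maps these to different elements of $S$, this would contradict thinness.

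Given an output word, follow one of its derivations down from the output through large gates as long as possible. At a union, move to the input that supplies the current subword if that input is large. At a concatenation, move to a large input if there is one. At every gate reached, the word has the form $uzw$, where $z$ is computed by the gate and $(u,w)$ is a context of it.

Sources are not large. So we stop either at a union, with $z$ coming from an input that is not large, or at a concatenation of two gates that are not large. For a given gate this leaves at most $\max(2\theta,\theta^2)=\theta^2$ choices of $z$. Hence at most $(L+1)^2\theta^3$ of the $|S|$ output words stop at any one gate.
\end{proof}

The following statement is all that we will need from this section.

\begin{lemma}\label{lem:summary}
For every $(a,c)$-code $C\subseteq\F_2^v$, every integer $L\ge v$ and every set $\Phi$ of at most $2^L$ decoders of length $L$, there is a set $T$ of symbols such that $S=C[T]$ has these properties:
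\begin{itemize}
\item $|S|\ge\frac12|C|N^{-2a/3}$,
\item every affine circuit computing $S$ has size at least $|S|/v^{O(a)}$, and
\item every grammar representing $S$ through some $\varphi\in\Phi$ has size at least $|S|/L^{O(a)}$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\mathbb E|S|=|C|p^{2a}$ and $|S|\le|C|$. So the first property holds with probability at least $p^{2a}/2\ge2^{-v-1}$. By Lemmas~\ref{lem:rigid} and~\ref{lem:thin}, the probability that $S$ is not both rigid and thin is at most $2^{-v-2}$. Hence some $T$ gives a rigid and thin set with the first property. The other two properties follow from Lemmas~\ref{lem:circuit} and~\ref{lem:grammar}, because $\rho=v^{O(a)}$ and $\theta=L^{O(a)}$.
\end{proof}

\section{Accepting Thinned Codes by CNF Formulas}\label{sct:cnf}

For Lemma~\ref{lem:summary} to be useful, the code must have many more than $N^{2a/3}$ elements. For the formula to be small, it must be defined by constraints on few blocks. We give two constructions. In both we identify $\F_2^c$ with the field $\F_N$.

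\subsection{Few neighborhood types}

The first construction is a low-density parity-check code on an expander, in the spirit of~\cite{SS96}. Fix $h\ge1$ and assume $N\ge(24h)^9$. Let $H$ be the normalized adjacency matrix of the multigraph on $[h]$ from Fact~\ref{fact:expander}. For nonempty $U\subseteq[h]$, the Cauchy--Schwarz inequality gives $|U|^2/|\Gamma(U)|\le\|H1_U\|^2\le|U|^2/h+|U|/16$, that is,
\begin{equation}\label{eq:tanner}
|\Gamma(U)|\ge\frac{|U|}{1/16+|U|/h}.
\end{equation}

We take $8h$ blocks, eight for each vertex, and no other variables. For each vertex $i$ we take five homogeneous linear equations over $\F_N$ in the blocks of the vertices in $\Gamma(i)$. All coefficients are uniform and independent. The solution space $C$ has at least $N^{3h}$ elements.

Consider a vector with exactly $j$ nonzero blocks, where $1\le j\le4h$. These blocks belong to at least $j/8$ vertices. The right-hand side of~\eqref{eq:tanner} is increasing in $|U|$, so the number of equations involving a nonzero block is at least
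\[
5\cdot\frac{j/8}{1/16+j/(8h)}\ge\frac{10j}{9}.
\]
Each of them holds with probability $1/N$, independently of the others. The expected number of such vectors in $C$ is therefore at most
\[
\sum_{j\ge1}(8hN)^jN^{-10j/9}\le\sum_{j\ge1}3^{-j}<1.
\]
We fix coefficients for which there are none. Then distinct codewords differ in more than $4h$ of the $8h$ blocks, so $C$ is a $(4h,c)$-code.

Given $T$, let $F$ consist of the full encodings of the $5h$ equations and of the $8h$ constraints $(i,x_i)\in T$. Each of these $13h$ constraints involves at most $8\Delta$ blocks. The variables of one block are twins, and so are the clauses of one constraint. We have shown the following.

\begin{lemma}\label{lem:ldpc}
If $N=2^c\ge(24h)^9$, then there is a $(4h,c)$-code $C\subseteq\F_2^{8hc}$ with $|C|\ge N^{3h}$ such that every set $C[T]$ is the set of models of a CNF formula of
\begin{itemize}
\item size at most $104\Delta hcN^{8\Delta}$ and
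\item neighborhood diversity at most $21h$.
\end{itemize}
\end{lemma}

\subsection{Prescribed neighborhood types}

Now let $G$, $m$, $d$ and $k$ be as in Theorem~\ref{thm:graph}, and let $V$ be the vertex set of $G$. We use the classical linear representation of gammoids~\cite{IP73}. Put $a:=\lfloor(k+1)/2\rfloor$ and assume $N>4^am$. Let $W$ consist of $2a$ vertices of the set from Fact~\ref{fact:linked}, and fix $I\subseteq W$ with $|I|=a$. For $y\in\F_N^V$ consider the equations
\[
E_u\colon\quad\sum_{u'\in\Gamma[u]}\lambda_{u,u'}\,y_{u'}=0\qquad(u\in V\setminus I).
\]

Let $J\subseteq W$ with $|J|=a$, and take $a$ disjoint paths from $I$ to $J$. Send each $u\in V\setminus I$ to its predecessor if it lies on one of the paths, and to itself otherwise. This is a bijection from $V\setminus I$ to $V\setminus J$ that maps each $u$ into $\Gamma[u]$. So the determinant of the columns $V\setminus J$ of the system is a nonzero polynomial in the $\lambda_{u,u'}$.

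The product of these determinants over all $J$ has degree at most $4^am<N$. We can thus choose coefficients in $\F_N$ for which none of them vanishes. Then no nonzero solution is zero on $a$ vertices of $W$. As there are $m-a$ equations, there are at least $N^a$ solutions.

We turn this system into a formula. Let $X$ and $Y$ be the two sides of $G$. The \emph{module} of $x\in X$ consists of a group $b_{x,u}$ of $c$ Boolean variables for each $u\in\Gamma[x]$, and of one further variable $e_x$. Let $C$ contain, for each solution $y$, the assignment with $b_{x,u}=y_u$ and $e_x=0$ throughout. For each $u\in W$ we declare one of the groups $b_{x,u}$ to be a block. This makes $C$ an $(a,c)$-code.

Given $T$, we introduce for each $q\in Y$ one constraint on all variables in the modules of the vertices $x\in\Gamma(q)$. It requires that
\begin{itemize}
\item the groups $b_{x,q}$ are all equal and the variables $e_x$ are all $0$,
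\item $E_x$ holds in the module of $x$ for each $x\in\Gamma(q)\setminus I$,
\item $E_q$ holds for the values of the $b_{x,x}$ and the common value of the $b_{x,q}$, unless $q\in I$, and
\item all blocks in these modules carry symbols from $T$.
\end{itemize}
Since $G$ has no isolated vertices, these constraints define exactly $C[T]$. Each has at most $d((d+1)c+1)\le3d^2c$ variables. Because of the variables $e_x$, each full encoding has at least one clause. So the incidence graph of their conjunction is a blow-up of $G$. Again we record the outcome.

\begin{lemma}\label{lem:network}
Let $G$ be as in Theorem~\ref{thm:graph}, $a=\lfloor(k+1)/2\rfloor$ and $N=2^c>4^am$. Then there is an $(a,c)$-code $C$ on at most $3mdc$ coordinates with $|C|\ge N^a$ such that every set $C[T]$ is the set of models of a CNF formula
\begin{itemize}
\item whose size is at most $3md^2c\,2^{3d^2c}$ and
\item whose incidence graph is a blow-up of $G$.
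\end{itemize}
\end{lemma}

\section{Completing the Proofs}

Only the choice of the parameters is left.

\begin{proof}[Proof of Theorems~\ref{thm:affine} and~\ref{thm:decoder}]
Let $h:=\lfloor k/21\rfloor\ge k/42$ and $c:=\lfloor(\log n)/(8\Delta+2)\rfloor$. If the constant $\beta$ is big enough, then $n\ge k^\beta$ implies $N\ge(24h)^9$ and $N\ge104\Delta c$. Take the code $C$ of Lemma~\ref{lem:ldpc}. It has $a=4h\le k$ and $v=8hc\le k\log n\le L$. Choose $T$ by Lemma~\ref{lem:summary}; for Theorem~\ref{thm:affine} alone, take $L=\lceil k\log n\rceil$ and $\Phi=\emptyset$.

The formula for $C[T]$ has size at most $N^{8\Delta+2}\le n$ and neighborhood diversity at most $k$. Its number of models is
\[
M\ge\tfrac12N^{3h-8h/3}=\tfrac12N^{h/3}\ge n^{\alpha k}
\]
for a constant $\alpha>0$. Both lower bounds are those of Lemma~\ref{lem:summary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
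Let $c:=\lfloor(\log n)/(4d^2)\rfloor$. For big $n$ we have $N>4^am$, so we can take the code of Lemma~\ref{lem:network}. It has $k/2\le a\le k$ and $v\le m\log n\le L$. Choose $T$ by Lemma~\ref{lem:summary}. For big $n$, the formula for $C[T]$ has size at most $mn^{3/4}\log n\le n$ and at least $\frac12N^{a/3}=n^{\Omega(k/d^2)}$ models. Lemma~\ref{lem:summary} again gives both lower bounds.
\end{proof}

\section{Connections to Model Counting with Parities and Symmetries}

Runs of exhaustive DPLL can be read as DNNFs~\cite{HD05}, which is how the bounds of~\cite{Mengel16} apply to model counters. We extend this to counters that change variables during the search.

A \emph{subproblem} is a set $A\subseteq\F_2^r$ with $r\le v$, and the initial subproblem is the set of models. If $A$ is empty or $r=0$, it is solved immediately. Otherwise, one \emph{step} chooses a permutation $\tau$ of $\F_2^r$ and reduces $A$ to other subproblems in one of three ways:
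\begin{itemize}
\item \emph{branching}: $A=\tau\bigl((A_0\times\{0\})\cup(A_1\times\{1\})\bigr)$;
\item \emph{decomposition}: $A=\tau(A_0\times A_1)$, where both factors have at least one coordinate;
\item \emph{caching}: $A=\tau(A')$, where $A'$ has already been solved by branching or decomposition.
\end{itemize}
In each case $|A|$ is obtained from the sizes of the new subproblems. With affine $\tau$, these steps express branching on parities, eliminating a variable by a derived linear equation, finding components after a change of basis, and caching up to renaming and negating variables. We charge nothing for finding $\tau$ or for recognizing empty subproblems.

\begin{corollary}
There is a constant $\gamma>0$ such that for all $k\ge21$ and $n\ge2$ with $k\log n\le n^\gamma$ there is a CNF formula of size at most $n$ and neighborhood diversity at most $k$ with the following property. Every run as above in which all permutations are affine, or in which all are computed by Boolean circuits with descriptions of at most $n^\gamma$ bits, takes $n^{\Omega(k)}$ steps.
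\end{corollary}
\begin{proof}
Suppose first that all permutations are affine. Embed $\F_2^r$ into $\F_2^v$ by padding with zeros, and discard the empty subproblems. A product is a sum after a permutation of coordinates, so every step is simulated by $O(1)$ gates of an affine circuit.

In the second case, we give each element of each subproblem a word. It states the type of the step and a self-delimiting description of $\tau$. For branching, it also states the bit of the branch. It continues with the words of the corresponding elements of the one or two subproblems used, and subproblems with $r=0$ get a fixed end marker. These words are generated by a grammar with $O(1)$ gates per step.

The word of a model records $v$ branchings, fewer than $v$ decompositions, and at most one caching step before each of them. So its length is $O(vn^\gamma)=n^{O(\gamma)}$. A single decoder, which parses the word and evaluates the circuits in it, maps these words bijectively to the models. For small enough $\gamma$, the formula of Theorem~\ref{thm:decoder} for this decoder thus gives the bound in both cases.
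\end{proof}

Other representations fit into Theorem~\ref{thm:decoder} in the same way. Consider, for example, the DAG version of affine decision trees in which the parities queried along each path are linearly independent~\cite{GPT22}. A model is described by the $j$ queries and answers on its path, followed by $v-j$ bits that select a solution of these equations. These words have length $O(v^2)$, and one decoder serves all such programs. A grammar generates them with $O(1)$ gates for each pair of a node and a number of queries already made.

We finally look at the two restrictions in Theorem~\ref{thm:decoder}. Some bound on the number of decoders is necessary. Up to renaming, there are $2^{O(n\log n)}$ formulas of size at most $n$. If each had its own decoder, mapping the number $i$ to its $i$-th model, then grammars of size $O(v)$ would always suffice. So the range $L\le n^\gamma$ can be improved only in the value of $\gamma$.

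Without injectivity, our formulas become easy as well. In the construction of Lemma~\ref{lem:ldpc}, a grammar of size $O(hN)$ generates all vectors whose symbols lie in $T$. A decoder can leave the codewords among them unchanged and send all others to one fixed model. There are at most $2^v$ decoders of this form, and they can be fixed before $T$ is chosen.

\section{Conclusion}

Twins obstruct fixed-parameter compilation even when the compiler may choose its coordinates. Linear algebra disposes of the codes in~\cite{Mengel16}, but one random constraint on each block of twins yields formulas that neither affine circuits nor grammars with short bijective decoding can compress substantially.

Our formulas come from the probabilistic method. This is natural for Theorem~\ref{thm:decoder}, since a formula with a short description can be built into a decoder, but an explicit family for Theorem~\ref{thm:affine} would be of interest. We also do not know whether that theorem remains true if the affine maps need not be invertible, which would let a circuit forget variables at every gate. Finally, our arguments say nothing about counters that subtract, for example by inclusion--exclusion.

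\end{document}
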